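# Learning Grammars with the Finite Context Property: A Mistake Bound Linear in *f*

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Leiß [12] proved that languages with a grammar whose nonterminals are each defined by at most $f$ contexts are identifiable in the limit from positive data and membership queries, with polynomial update time for fixed $f$. We give a learner that has these properties and also makes few mistakes. Over a fixed alphabet, if the grammar has $s$ rules, none of them an $\epsilon$-rule, and its contexts are among $m$ given ones, the learner misclassifies $O(\ell s f\log m)$ words of length at most $\ell$. Elimination of candidate rules gives a bound of order $m^{3f}$. With equivalence queries, the total number of queries is polynomial in all parameters, including $f$. The learner predicts with fractional grammars. We show that deterministic learners with context-free hypotheses need $s^{\Omega(f)}$ queries, unless their hypotheses have $2^{s^{\Omega(1)}}$ nonterminals.

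## 1 Introduction

A context $(l,r)$ provides a test for a word $u$: one asks whether $lur$ is a sentence of the language $L$. A grammar has the *finite context property* (FCP) if each of its nonterminals is described by finitely many such tests, and the $f$-FCP if $f$ tests per nonterminal suffice. A learner can then use sets of contexts as nonterminals and check proposed rules by membership queries.

This approach is due to Clark [7]. Leiß [12, Theorem 2] corrected Clark's algorithm and proved that all languages with a Chomsky normal form (CNF) grammar having the FCP are identifiable in the limit. For the $f$-FCP with fixed $f$, his update time is polynomial. Yoshinaka [18] gave another algorithm. Kanazawa and Yoshinaka weakened the condition on the grammar [9] and admitted negated contexts [10] and extended regular expressions over contexts [11].

These learners propose all rules over the available nonterminals and discard those that are refuted. With $m$ contexts there are up to about $m^{3f}$ candidates. As in Angluin's algorithm [3], each wrongly accepted word refutes at least one of them. So the resulting bound on mistakes is the number of candidates, however few rules the target has. A bound on mistakes matters because polynomial update time alone can be obtained by postponing work (Pitt [16]). The halving algorithm [13] makes few mistakes, but it runs through all grammars of the target's size and takes exponential time even for $f=1$.

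We keep identification in the limit and polynomial update time for fixed $f$, and remove $f$ from the exponent of the number of mistakes. Suppose the target has $s$ rules and no $\epsilon$-rules, and its contexts are among the first $m$ contexts in the data. On any sequence of words, our learner makes

$$O\big(\ell\,(e+sf\log 2m+s\log|\Sigma|)\big)$$

mistakes on words of length at most $\ell$. Here $e$ is at most twice the number of sentences read until those contexts have appeared, and $e=0$ if such sentences are supplied in advance. The learner is told neither $s$ nor $m$. The result extends to the nonterminals of [10, 11], and its mistake bound has a variant for grammars that describe the data only approximately.

Three changes to the earlier algorithms are involved.

(i) Rules have weights. A word is accepted if it is expensive to cut all its parse trees, which is decided by a linear program.

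(ii) When a sentence is rejected, the weights on a cheapest cut are increased multiplicatively. The cut meets the target's parse tree, although the learner does not know that tree.

(iii) When a non-sentence is accepted, the rules it refutes form a cut. Their total weight is therefore large.

The weight updates and their analysis are adapted from Littlestone's Winnow [13, 14]. Increasing weights along a minimum cut is an idea from the online network design algorithms of Alon et al. [2]. Finding a false rule in a parse tree is as in [3], and writing a dynamic program as a linear program is a standard technique [15]. Our contribution is a form of hypothesis in which these ideas work together for recursive grammars with unobserved parse trees. Section 4 shows that for deterministic learners, a change of hypotheses is necessary.

## 2 Context sets and rules

Let $\Sigma$ be a finite nonempty alphabet and $\emptyset\ne L\subseteq\Sigma^*$. Members of $L$ are *sentences*. Logarithms are to base 2. For a context $c=(l,r)$, put $c\odot u=lur$. For a context set $C$ and a word set $U$, put

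$$C^\triangleleft=\{u\mid c\odot u\in L\text{ for all }c\in C\},\qquad U^\triangleright=\{c\mid c\odot u\in L\text{ for all }u\in U\}.$$

Then $U\mapsto U^{\triangleright\triangleleft}$ is a closure operator, the sets $C^\triangleleft$ are closed, and by [12, Proposition 2],

$$U^{\triangleright\triangleleft}V^{\triangleright\triangleleft}\subseteq(UV)^{\triangleright\triangleleft}.\tag{1}$$

We write $\mathrm{Sub}(E)$ for the set of contiguous subwords of words in $E$. The set $\mathrm{Con}(E)$ consists of $(\epsilon,\epsilon)$ and all $c$ such that $c\odot u\in E$ for some $u$.

### 2.1 Valid rules

The learner's nonterminals are nonempty finite subsets of $\mathrm{Con}(L)$. The start symbol is $S=\{(\epsilon,\epsilon)\}$, so $S^\triangleleft=L$. Rules have the form $A\to a$ with $a\in\Sigma$, or $A\to BC$. Parse trees have root $S$, and $L(R)\subseteq\Sigma^+$ is the language generated by a rule set $R$. The empty word will be handled by a single query.

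A word $v$ *refutes* $A\to a$ if $a$ occurs in $v$ and $a\notin A^\triangleleft$. It refutes $A\to BC$ if it has a subword $uu'$ with $u,u'\ne\epsilon$ and

$$u\in B^\triangleleft,\qquad u'\in C^\triangleleft,\qquad uu'\notin A^\triangleleft.$$

A rule is *valid* if no word refutes it. For a context set $F$, at most $|F||v|^2$ membership queries determine which rules over $F$ are refuted by $v$, regardless of the number of rules.

**Lemma 1.** *If $v\notin L$, every parse tree of $v$ contains a rule refuted by $v$. Hence $L(R)\subseteq L$ if all rules of $R$ are valid.*

*Proof.* Call a node with label $A$ wrong if its yield is not in $A^\triangleleft$. The root is wrong, so some wrong node has no wrong child. The rule at that node is refuted by $v$. ∎

### 2.2 Bases and the finite context property

As in [12], a CNF grammar may have rules $A\to\epsilon$. It has the $f$-FCP if for every nonterminal $A$ there is a context set $C_A$ with $1\le|C_A|\le f$ and $L(G,A)^{\triangleright\triangleleft}=C_A^\triangleleft$. It has the FCP if it has the $f$-FCP for some $f$. We need only the following condition, a CNF version of the very weak FCP of [9].

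**Definition 1.** An *$f$-basis* of $L$ is a finite set $R$ of valid rules, each of whose nonterminals has at most $f$ contexts, such that $L(R)=L\setminus\{\epsilon\}$.

**Lemma 2.** *Suppose $L$ has a CNF grammar $G$ with the $f$-FCP, with $\nu$ nonterminals and $\rho$ rules. Then $L$ has an $f$-basis with at most $\nu\rho$ rules, and at most $\rho$ if $G$ has no $\epsilon$-rules. Its nonterminals are among $S$ and the sets $C_A$.*

*Proof.* Remove useless nonterminals. Every remaining $L(G,A)$ is nonempty, so $C_A\subseteq\mathrm{Con}(L)$. Since $L=S^\triangleleft$ is closed, we may assign $S$ to the start symbol.

For a rule $A\to a$ we have $a\in C_A^\triangleleft$. For a rule $A\to BD$, (1) gives $C_B^\triangleleft C_D^\triangleleft\subseteq C_A^\triangleleft$. Write $A\succ A'$ if $G$ has a rule $A\to A'D$ or $A\to DA'$ with $\epsilon\in L(G,D)$. In this case $C_{A'}^\triangleleft\subseteq C_A^\triangleleft$.

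Whenever $A\succ^*A'$ and $G$ has a rule $A'\to a$ or $A'\to BD$, put $C_A\to a$ or $C_A\to C_BC_D$, respectively, into $R$. These rules are valid, and their number is as claimed. They are the images of the rules obtained by the usual elimination of $\epsilon$-rules and unit rules, so they generate every nonempty sentence. Lemma 1 gives the converse inclusion. ∎

## 3 Fractional grammars

Let $P$ be a finite set of rules, and let $T$ be a parse tree over $P$ of $v=a_1\cdots a_\ell$. A node that uses a rule $A\to a$ has *position* $i$ if it produces the $i$-th letter. A binary node has position $i$ if the yield of its left child ends at the $i$-th letter.

Write $(r,i)\in T$ if $T$ has a node with rule $r$ and position $i$. Distinct nodes give distinct pairs, since each gap between adjacent letters is split by exactly one binary node.

**Definition 2.** A *fractional grammar* is a family $x=(x_r)_{r\in P}$ of nonnegative rationals. A *cut* for $v$ is a map $y:P\times\{1,\dots,\ell\}\to\mathbb Q_{\ge0}$ such that

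$$\sum_{(r,i)\in T}y(r,i)\ge1\quad\text{for every parse tree $T$ of $v$ over $P$.}$$

Its *cost* is $\sum_{r,i}x_r\,y(r,i)$. The language $L(x)$ consists of the nonempty words all of whose cuts cost at least 1.

By linear programming duality, $v\in L(x)$ means that some probability distribution on the parse trees of $v$ uses each rule $r$, at each position, with probability at most $x_r$. Our proofs use only cuts.

**Proposition 1.** *With $\mathrm{supp}\,x=\{r\mid x_r>0\}$, we have*

$$L(\{r\mid x_r\ge1\})\subseteq L(x)\subseteq L(\mathrm{supp}\,x).$$

*Proof.* A tree whose rules all have weight at least 1 forces every cut to cost at least 1. If there is no tree over $\mathrm{supp}\,x$, put $y(r,i)=1$ when $x_r=0$, and $y(r,i)=0$ otherwise. This is a cut of cost 0. ∎

Thus weights 0 and 1 give ordinary grammars. Other weights give more.

*Example 1.* Take four disjoint grammars in which $A,B,C,D$ generate $\{a^nb^n\mid n\ge1\}$, $c^+$, $a^+$ and $\{b^nc^n\mid n\ge1\}$. Give their rules weight 1, and add $S\to AB$ and $S\to CD$ with weight $1/2$. On a given word, each start rule can be used at no more than one position. So a word that admits at most one of them has a cut of cost at most $1/2$. A word that admits both has two trees without common rules, and each tree contributes at least $1/2$ to the cost of a cut. Hence $L(x)=\{a^nb^nc^n\mid n\ge1\}$.

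**Proposition 2.** *A cheapest cut for $v$ exists and can be computed in time polynomial in $|P|$, $|v|$ and the bit length of $x$. Its bit length can be bounded by a polynomial in $|P|$ and $|v|$ alone.*

*Proof.* Take nonnegative variables $y(r,i)$, and $z(A,i,j)$ for $0\le i<j\le\ell$, subject to

$$\begin{aligned}
z(A,i-1,i)&\le y(r,i)&&\text{for }r=(A\to a_i)\in P,\\
z(A,i,j)&\le y(r,k)+z(B,i,k)+z(C,k,j)&&\text{for }r=(A\to BC)\in P,\ i<k<j,\\
z(S,0,\ell)&\ge1.
\end{aligned}$$

By induction, $z(A,i,j)$ is at most the sum of $y$ over any derivation of $a_{i+1}\cdots a_j$ from $A$. So the $y$-part of a solution is a cut. Conversely, given a cut $y$, let $z(A,i,j)$ be the minimum of 1 and all these sums. This gives a solution.

We therefore minimize the cost over a nonempty polyhedron in the nonnegative orthant, described by polynomially many inequalities. An optimal vertex can be found in polynomial time [17]. The inequalities have coefficients $0,\pm1$ and do not involve $x$, so Cramer's rule gives the bound on its bit length. ∎

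### 3.1 The learning algorithm

The learner starts with a finite set $E_0\subseteq L$, possibly empty. At stage $n\ge1$ it receives a word $v_n$ and predicts whether $v_n\in L$ from its current hypothesis alone, without queries. It then obtains the correct answer and may ask membership queries to update the hypothesis. A wrong prediction is a *mistake*. The words may be chosen by an adversary who sees the hypotheses. The setting of [12] is the case where $E_0=\emptyset$ and the $v_n$ enumerate $L$.

Number the contexts $c_1=(\epsilon,\epsilon),c_2,\dots$ in the order in which they first occur in the stored sentences. Define initial weights by

$$\mu(A)=\prod_{c_j\in A}\frac1{4j^2},\qquad \mu(A\to a)=\frac{\mu(A)}{|\Sigma|},\qquad \mu(A\to BC)=\mu(A)\mu(B)\mu(C).$$

We have $\sum_A\mu(A)\le\prod_j(1+\frac1{4j^2})-1\le\exp(\pi^2/24)-1<0.6$. Consequently

$$\sum_r\mu(r)<0.6+0.6^3<1.\tag{2}$$

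If each nonterminal of $r$ consists of at most $f$ of the contexts $c_1,\dots,c_m$, then

$$\log\frac1{\mu(r)}\le\log|\Sigma|+6f\log2m.\tag{3}$$

The algorithm in Table 1 has parameters $d\in\{1,2,\dots,\infty\}$ and $\beta\in\{0,1/2\}$. Its rule set $P$ always consists of all rules whose nonterminals are subsets of the current $F$ with at most $d$ elements. The *review* in step 4 is optional. It is needed only to identify $L$ when the input need not contain any non-sentences.

---

**Start.** Ask whether $\epsilon\in L$, and use the answer for all predictions on $\epsilon$. Put $E:=E_0$, $F:=\mathrm{Con}(E)$, and $x_r:=\mu(r)$ for $r\in P$.

**Promote($v$).** Compute a cheapest cut $y$ for $v$ by Proposition 2. Put $y_r:=\min\{1,\sum_i y(r,i)\}$. For each $r\in P$ with $x_r<2$, put $x_r:=x_r(1+y_r)$. Then put $F:=\mathrm{Con}(E)$ and give each new rule $r$ the weight $\mu(r)$.

**Demote($v$).** For each $r\in P$ refuted by $v$, put $x_r:=\beta x_r$.

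**Stage $n$.**

1. For $v_n\ne\epsilon$, predict that $v_n\in L$ if and only if $v_n\in L(x)$.
2. If $v_n\in L$, add it to $E$. If it was rejected, call Promote($v_n$).
3. If $v_n\notin L$ and it was accepted, call Demote($v_n$).
4. *Review, performed only if $v_n\in L$.* If some nonempty $w\in E$ is outside $L(x)$, call Promote($w$) for the first such $w$. Then call Demote($u$) for every $u\in\Sigma\cup\mathrm{Sub}(E)\mathrm{Sub}(E)$.
5. Output the CNF grammar $G_n$ with the rules $\mathrm{supp}\,x$ and a new start symbol. This symbol has copies of the rules for $S$ in $\mathrm{supp}\,x$, and an $\epsilon$-rule if $\epsilon\in L$.

**Table 1.** Learning with fractional grammars

---

The analysis compares two quantities. Each promotion adds less than 1 to the total weight, while it multiplies the product of the target's weights by more than $\sqrt2$. Since weights are bounded, there are few promotions, and little weight ever enters the hypothesis. Each accepted non-sentence removes a definite amount of that weight.

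**Lemma 3.** *All weights stay below 4. A call of Promote($v$) increases the total weight of the existing rules by less than 1. If before the call $R\subseteq\mathrm{supp}\,x$ and $v\in L(R)$, the call increases $\sum_{r\in R}\log x_r$ by more than $1/2$.*

*Proof.* Initial weights are below 1. Only weights below 2 are increased, and by a factor of at most 2.

Promote is called only when $v\notin L(x)$, so

$$\sum_{r\in P}x_ry_r\le\sum_{r,i}x_r\,y(r,i)<1.\tag{4}$$

This bounds the increase of the total weight.

Now apply the cut condition to a parse tree of $v$ over $R$. It gives $\sum_{r\in R}\sum_i y(r,i)\ge1$. Either some inner sum is at least 1, or none is changed by truncation at 1. In both cases $\sum_{r\in R}y_r\ge1$. By (4), the rules with $x_r\ge2$ contribute less than $1/2$ to this sum. Since $\log(1+y)\ge y$ for $0\le y\le1$,

$$\sum_{r\in R,\ x_r<2}\log(1+y_r)\ \ge\sum_{r\in R,\ x_r<2}y_r\ >\ \frac12.\qquad∎$$

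**Lemma 4.** *In an initial part of a run with $N$ promotions, the stages $n$ at which a non-sentence is accepted satisfy*

$$\sum_n\frac1{|v_n|}\le\frac{N+1}{1-\beta}.$$

*Proof.* Let $v\in L(x)\setminus L$, and let $Q\subseteq P$ be the set of rules it refutes. By Lemma 1, the map with $y(r,i)=1$ for $r\in Q$ and $y(r,i)=0$ otherwise is a cut. Its cost is $|v|\sum_{r\in Q}x_r$, which is at least 1 because $v$ is accepted. Thus Demote($v$) removes weight at least $(1-\beta)/|v|$.

By (2) and Lemma 3, the total weight ever added, including initial weights, is at most $N+1$. Weights are nonnegative, and the claim follows. ∎

Let $E_t$ be the value of $E$ after stage $t$. By Lemma 2, the next theorem applies to every language covered by [12, Theorem 2].

**Theorem 1.** *Let $L\ne\emptyset$ have an $f$-basis $R$ with $s$ rules. Run the algorithm with $d\ge f$ and $\beta=0$ on any sequence of words.*

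*(i) Suppose the contexts of $R$ lie in $\mathrm{Con}(E_t)$, where $t\ge0$. Let $m=|\mathrm{Con}(E_t)|$, let $e$ be the number of promotions in the first $t$ stages, and put*

$$M=2s\,(2+\log|\Sigma|+6f\log2m).\tag{5}$$

*With or without review, at most $M+1$ mistakes on sentences occur after stage $t$. For every $\ell$, the whole run has fewer than*

$$(\ell+1)(e+M+2)$$

*mistakes on words of length at most $\ell$.*

*(ii) With review, if the sentences in the input form an infinite sequence enumerating $L$, then $G_n$ is eventually constant and generates $L$. Also $x$ is eventually constant, with $L(x)=L\setminus\{\epsilon\}$.*

*(iii) The number of membership queries in a stage is bounded by a polynomial in $|\Sigma|$ and the size of the input so far, independently of $d$ and $f$. For each fixed finite $d$, the update time is polynomial.*

In particular, $d=\infty$ gives one learner for the whole FCP class, whose mistake bound involves only the target's $f$.

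*Proof.* **Claim 1.** There are at most $M+1$ promotions after stage $t$.

*Proof of Claim 1.* For a rule $r\in R$ not yet in $P$, read $x_r$ as $\mu(r)$. Valid rules are never demoted. Hence

$$\Phi=\sum_{r\in R}\log\frac4{x_r}$$

is defined throughout the run and never increases. Initially $\Phi\le M/2$ by (3), and always $\Phi\ge0$ by Lemma 3. Once the first promotion after stage $t$ is complete, we have $R\subseteq P$. Every further promotion concerns a word of $L\setminus\{\epsilon\}=L(R)$, and lowers $\Phi$ by more than $1/2$. So there are at most $M$ further promotions.

Every mistake on a sentence causes a promotion, so there are at most $e+M+1$ such mistakes in all. By Lemma 4, there are at most $\ell(e+M+2)$ mistakes on non-sentences of length at most $\ell$. This proves (i).

**Claim 2.** Under the assumptions of (ii), $x$ becomes constant, and then $L(x)=L(\mathrm{supp}\,x)=L\setminus\{\epsilon\}$.

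*Proof of Claim 2.* The finitely many contexts of $R$ belong to $\mathrm{Con}(L)$, so a stage $t$ as in (i) exists. By Claim 1, promotions eventually cease. From then on the finite set $P$ is fixed, and weights change only by becoming 0. Thus $x$ becomes constant.

An invalid rule $A\to a$ is refuted by $a$. An invalid rule $A\to BC$ is refuted by a word $uu'$ with $u\in B^\triangleleft$ and $u'\in C^\triangleleft$. Since $B$ and $C$ are nonempty, $u,u'\in\mathrm{Sub}(L)$. So every invalid rule of $P$ is demoted in all sufficiently late reviews, and the final support contains only valid rules. Proposition 1 and Lemma 1 give

$$L(x)\subseteq L(\mathrm{supp}\,x)\subseteq L\setminus\{\epsilon\}.$$

Conversely, each nonempty sentence belongs to $E$ in all sufficiently late reviews. These reviews make no promotion, so the sentence belongs to $L(x)$.

Since $G_n$ is determined by $\mathrm{supp}\,x$ and the answer for $\epsilon$, this proves (ii).

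For (iii), let $N$ be the sum of $|v|+1$ over $E_0$ and the words received. Both $|F|$ and $|\mathrm{Sub}(E)|$ are $O(N^2)$. A stage calls Demote on $O(|\Sigma|+N^4)$ words of length $O(N)$, and each call needs $O(N^4)$ queries. Promote needs none.

For finite $d$, we have $|P|\le|F|^{3d}+|\Sigma||F|^d$. There have been at most $2N$ promotions. By Proposition 2, each multiplied a weight by a rational of bit length polynomial in $|P|$ and $N$, independently of the previous weights. So all weights have polynomial bit length. A stage solves $O(N)$ linear programs of polynomial size, and its remaining work is polynomial as well. ∎

An *equivalence query* submits a hypothesis and either succeeds or returns a word on which the hypothesis is wrong [4].

**Corollary 1.** *Suppose $L$ has an $f$-basis with $s\ge1$ rules whose contexts lie in $\mathrm{Con}(E_0)$. Let $m=|\mathrm{Con}(E_0)|$, and let $M$ be as in (5). Given $E_0$, the language $L$ is exactly learnable with fractional grammars as hypotheses, using at most $(\ell+1)(M+2)$ equivalence queries and $O(\ell^3M(m+M\ell^2))$ membership queries. Here $\ell\ge1$ bounds the length of the counterexamples. For fixed $f$ the total time is polynomial.*

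*Proof.* Take $d=f$ and omit the review. Submit $x$, together with the answer for $\epsilon$, and use the counterexample as the next input. Theorem 1 applies with $t=e=0$. At most $M+1$ sentences are added to $E$, so $|F|\le m+(M+1)(\ell+1)^2$. There are at most $\ell(M+2)$ demotions, each using at most $|F|\ell^2$ queries. ∎

### 3.2 Inexact grammars and richer nonterminals

With $\beta=0$, one exceptional answer can destroy a useful rule. Halving weights instead, as in the noise-tolerant versions of Winnow [14], gives a bound that needs no assumption on $L$.

For a rule set $R$ and words $v_1,\dots,v_n$, let $D_1$ count the indices $i$ with $\epsilon\ne v_i\in L\setminus L(R)$. Let $D_2$ count the pairs $(i,r)$ such that $v_i\notin L$ and $v_i$ refutes $r\in R$. Call $D=D_1+D_2$ the *defect* of $R$. A basis has defect 0.

**Theorem 2.** *Let $L\neq\emptyset$ be any language. Run the algorithm with $\beta=1/2$, without review, on $v_1,\dots,v_n$. Let $R$ be any set of $s$ rules whose nonterminals consist of at most $f\le d$ contexts from $\mathrm{Con}(E_t)$, where $t\le n$. Let $D$ be its defect, and define $e$ and $M$ as in Theorem 1. Then there are at most*

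$$(2\ell+1)(e+M+2D+2)$$

*mistakes on words of length at most $\ell$.*

*Proof.* All weights remain positive, so the potential $\Phi$ of Claim 1 is defined and nonnegative. It starts at no more than $M/2$, promotions do not increase it, and demotions increase it by at most $D_2$ in total.

Set aside the first $e+1$ promotions, and the at most $D_1$ promotions on words outside $L(R)$. Each other promotion lowers $\Phi$ by more than $1/2$, so there are at most $M+2D_2$ of them. Altogether there are at most $e+M+2D+1$ promotions. By Lemma 4, there are at most $2\ell(e+M+2D+2)$ mistakes on non-sentences of length at most $\ell$. ∎

Next consider the nonterminals of Kanazawa and Yoshinaka [11]. An *atom* is a context $c\in\mathrm{Con}(L)$, denoting $\{c\}^\triangleleft$, or a word $u\in\mathrm{Sub}(L)$, denoting $\{u\}$. An *expression* is built from atoms, letters and $\emptyset$ by union, intersection, complement, concatenation and star. Write $A^\triangleleft$ for the set denoted by an expression $A$, and let $S$ be the atom $(\epsilon,\epsilon)$. Refutation and validity are defined as before. In an $f$-basis, each nonterminal is now an expression with at most $f$ symbols in prefix notation, where an atom counts as one symbol.

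Suppose a context-free grammar for $L$ can be interpreted by such expressions so that each rule is a true inclusion and the start symbols denote subsets of $L$. Then $L$ has an $f$-basis for some $f$. To obtain it, add rules from $S$ to the start symbols, binarize with new nonterminals named by letters and concatenations, and eliminate $\epsilon$-rules and unit rules as in Lemma 2.

**Corollary 2.** *For finite $d$, a variant of the algorithm satisfies Theorems 1 and 2 with expressions as nonterminals. Here $M=O(sf\log(2m|\Sigma|))$, where $m$ counts the atoms supplied by $E_t$, and these must include the atoms of $R$.*

*Proof.* Let $F$ hold the atoms, numbered by first occurrence, and use all expressions over $F$ with at most $d$ symbols. Give the $j$-th atom weight $1/(10j^2)$, and each of the other $|\Sigma|+6$ symbols weight $1/(6(|\Sigma|+6))$. These weights sum to less than $1/3$. Let $\mu(A)$ be the product of the weights of the symbols of $A$. Then $\sum_A\mu(A)\le\sum_{i\ge1}3^{-i}=1/2$, so the initial rule weights again sum to less than 1. Bound (3) becomes $O(f\log(2m|\Sigma|))$.

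The answers for the words $c\odot u$, with $u$ a subword of $v$, determine by dynamic programming which subwords of $v$ belong to each expression. This implements Demote with $O(|F|(|v|+1)^2)$ queries, and in polynomial time for fixed $d$.

Finally, let the $j$-th review also call Demote on the first $j$ words of $\Sigma^+$ in length-lexicographic order. Then every invalid rule is eventually demoted, as Claim 2 requires. The proofs use no other property of nonterminals. ∎

## 4 Limits on hypotheses and running time

Corollary 1 uses hypotheses that need not be context-free, and its running time still has $f$ in the exponent. The following construction addresses both points. In this section, constructed grammars have no $\epsilon$-rules.

**Lemma 5.** *Let $G_0$ be a CNF grammar over $\{0,1\}$, and choose $u_A\in L(G_0,A)$ for each of its nonterminals. Let $G_1$ extend $G_0$ by new nonterminals and CNF rules for these. Suppose each new nonterminal generates an intersection of at least one and at most $f$ of the sets $L(G_0,A)$. Let $J$ be a set of nonterminals of $G_1$, and take new letters $\alpha_A,\gamma_A$ for the nonterminals $A$ of $G_0$. Then*

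$$L=\bigcup_{Z\in J}L(G_1,Z)\ \cup\ \bigcup_A\big(\alpha_AL(G_0,A)\cup\{\gamma_A\alpha_A\}\big)$$

*has a CNF grammar with the $f$-FCP and $O(|G_1|)$ rules. Its contexts lie in $\mathrm{Con}(E_0)$, where $E_0$ consists of all words $\alpha_Au_A$ and $\gamma_A\alpha_A$.*

*Proof.* Add rules $X_A\to\alpha_A$ and $X'_A\to\gamma_A$. Add a start symbol with right-hand sides $X_AA$, $X'_AX_A$, and those of the members of $J$.

The contexts $(\alpha_A,\epsilon)$, $(\gamma_A,\epsilon)$ and $(\epsilon,\alpha_A)$ define exactly $L(G_0,A)$, $\{\alpha_A\}$ and $\{\gamma_A\}$. Each new nonterminal of $G_1$ is defined by at most $f$ contexts $(\alpha_A,\epsilon)$. The start symbol is defined by $(\epsilon,\epsilon)$. All these sets have the form $C^\triangleleft$ and hence are closed. ∎

The next lemma is proved in the Appendix.

**Lemma 6.** *Let $b\ge2$ and $k=(f^2+1)b$. Suppose a CNF grammar with $h$ nonterminals generates $(uu')^f$ if and only if $u=u'$, for all $u,u'\in\{0,1\}^k$. Then*

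$$2^b\le(f^2+1)\big(h(2kf)^2\big)^{f^2}.$$

We combine it with the usual polynomial fingerprint test for equality and an adversary of the kind used in [5, 8].

**Theorem 3.** *Let $n\ge f\ge2$ and $k=20nf^2(f^2+1)$. There are a family of languages over a common alphabet of size $O(k^5)$, and a set $E_0$ of $O(k^5)$ common sentences of length at most $k^2$, with the following properties.*

*(i) Each language has a CNF grammar with $O(k^5)$ rules and the $f$-FCP, with contexts in $\mathrm{Con}(E_0)$.*

*(ii) Every deterministic learner that is given $E_0$, and whose equivalence queries are CNF grammars with at most $2^n$ nonterminals, needs more than $k^f$ membership and equivalence queries to succeed on some member. This holds with counterexamples of length at most $k^2$.*

The constants are absolute. On the same family, with counterexamples of that length, Corollary 1 uses $k^{O(1)}$ queries, with an exponent independent of $f$.

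*Proof.* Choose a prime $p$ with $k^2\le p\le2k^2$. For $i\in\mathbb Z_p$ and $1\le j\le g\le f$, put

$$B_i=\Big\{uu'\ \Big|\ u,u'\in\{0,1\}^k,\ \sum_{a=1}^k(u_a-u'_a)\,i^{a-1}\equiv0\pmod p\Big\},$$

$$W_{j,g,i}=\{0,1\}^{2k(g-j)}\,B_i\,\{0,1\}^{2k(f-g)}.$$

Let $Y$ consist of the binary words of length $2kf$ that have two different letters at distance $2k$.

Each $B_i$ is recognized by an automaton that stores a position and a residue, so it has a grammar with $O(kp)$ rules. The sets $\{0,1\}^a$ for $1\le a\le2kf$ need $O(kf)$ rules together. Given these, each $W_{j,g,i}$ needs $O(1)$ further rules, and $Y$ needs $O(kf)$. Let $G_0$ contain all these rules, with unproductive nonterminals removed. It has $O(k^5)$ rules and generates only words of length at most $2kf$. We name its nonterminals after their languages.

For $\tau\in\mathbb Z_p^f$, let $Z_f$ be $B_{\tau_f}$, and add rules $Z_j\to B_{\tau_j}Z_{j+1}$ for $j<f$. Then $Z_j$ generates $\bigcap_{g=j}^fW_{j,g,\tau_g}$. Lemma 5 with $J=\{Y,Z_1\}$ gives a language $L_\tau$ and a set $E_0$ independent of $\tau$. This proves (i).

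Let $L_*=\bigcap_\tau L_\tau$. The languages $L_\tau$ can differ only on binary words of length $2kf$ outside $Y$. These are the words $(uu')^f$ with $|u|=|u'|=k$. If $u=u'$, such a word belongs to every $L_\tau$. If $u\ne u'$, the polynomial defining $B_i$ is nonzero and has at most $k-1$ roots. The word then belongs to $L_\tau$ for a fraction of the $\tau$ that is at most $((k-1)/p)^f<k^{-f}$. Consequently:

- $(uu')^f\in L_*$ if and only if $u=u'$;
- on each word, a fraction less than $k^{-f}$ of the $L_\tau$ disagree with $L_*$.

Apply Lemma 6 with $b=20nf^2$. Since $2kf\le50n^6$ and $n\ge2$, we have

$$2\cdot2^n(2kf)^2<2^{13+13n}<2^{20n}.$$

As $f^2+1\le2^{f^2}$, the inequality of Lemma 6 fails for $h\le2^n$. So every permitted hypothesis disagrees with $L_*$ on some word $(uu')^f$.

The adversary answers membership queries according to $L_*$, and answers each equivalence query with such a word. Each answer excludes a fraction less than $k^{-f}$ of all $\tau$. After $k^f$ queries, some $L_\tau$ is consistent with every answer, and no equivalence query has succeeded. ∎

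Removing $f$ from the exponent of the running time as well would give a polynomial-time query learner for DNF formulas. Whether one exists is a long-standing question; see [1] for recent work.

**Proposition 3.** *Suppose the problem of Corollary 1 can be solved, with any polynomial-time evaluable hypotheses, in time polynomial in $s$, $f$, $\ell$, $|\Sigma|$ and the size of $E_0$. Then DNF formulas are exactly learnable in polynomial time from membership and equivalence queries with such hypotheses.*

*Proof.* For $n$ variables, let $G_0$ have nonterminals for all sets $\{0,1\}^i$ and $\{0,1\}^ia\{0,1\}^j$, with $a\in\{0,1\}$, whose words have length between 1 and $n$. For each satisfiable term and each $j$, add a nonterminal generating the assignments to variables $j,\dots,n$ that are consistent with the term. It needs at most two rules and generates an intersection of at most $n$ sets of $G_0$.

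Apply Lemma 5 with $f=n$, letting $J$ consist of the nonterminals with $j=1$. The binary words of $L$ are exactly the satisfying assignments. The rest of $L$, and $E_0$, depend only on $n$. So membership queries can be simulated. For an equivalence query, submit the hypothesis restricted to $\{0,1\}^n$. Either the formula has been learned, or the answer is a counterexample for $L$. ∎

## 5 Conclusion

The languages of Leiß's theorem can be identified in the limit by a learner whose mistake bound is linear in $f$ and in the size of a basis. Once the defining contexts are available, the bound depends only logarithmically on the number of contexts among which they must be found. The update time stays polynomial for fixed $f$, although linear programming makes its degree larger than in [12]. The limit grammar is an ordinary CNF grammar. The intermediate predictions use fractional grammars, and by Theorem 3 a deterministic learner cannot obtain the same query bound with context-free hypotheses of moderate size.

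We do not know whether the factor $\ell$ can be removed within the same update time. It enters only in Lemma 4, because a refuted rule may be used at every position of a word.

## Appendix

The proof of Lemma 6 is a cut-and-paste argument, in the spirit of the lower bounds for read-$k$-times branching programs [6].

*Proof of Lemma 6.* We may eliminate $\epsilon$-rules without adding nonterminals. The *span* of a node is the interval of letter positions in its yield. Spans in a tree are nested or disjoint, and distinct nodes have distinct spans.

Divide $\{1,\dots,k\}$ into $f^2+1$ consecutive blocks of length $b$. For a block $I$ and $1\le j\le2f$, let $I_j=I+(j-1)k$ be its $j$-th copy. For each $u\in\{0,1\}^k$, fix a parse tree of $u^{2f}$. A node *separates* two copies if its span contains one and is disjoint from the other.

**Claim.** In a fixed tree, for each $i<j$ there is at most one block $I$ such that no node separates $I_i$ and $I_j$.

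*Proof of the Claim.* Let $I$ be such a block, and consider the lowest node whose span contains $I_i$. Since $b\ge2$, this node is binary, and the span of its right child begins in $I_i$. The node does not separate the two copies, so its span meets $I_j$. Hence so does the span of its right child.

Symmetrically, some span ends in $I_j$ and meets $I_i$. These two spans both contain the last position of $I_i$, so they are nested. The smaller one begins in $I_i$ and ends in $I_j$.

If a later block $I'$ had the same property, some span would begin in $I'_i$ and end in $I'_j$. The four copies occur in the order $I_i,I'_i,I_j,I'_j$. The two spans would therefore overlap without being nested, which is impossible. This proves the Claim.

There are $f^2$ pairs of an odd and an even index. So for each $u$, there is a block $I$ each of whose odd copies is separated from each of its even copies. Choose such a block, and one separating node for each pair. The *signature* of $u$ consists of $I$, the letters of $u$ outside $I$, and the list of spans and labels of the chosen nodes. The number of signatures is at most

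$$(f^2+1)\,2^{k-b}\,\big(h(2kf)^2\big)^{f^2}.$$

Suppose $u\ne u'$ have the same signature. Cut both trees at the chosen nodes. Their pieces correspond, and corresponding pieces have the same boundary labels and cover the same letter positions. Two positions in one piece lie in exactly the same chosen spans. Hence no piece covers both a position in an odd copy of $I$ and a position in an even copy.

Take the pieces that meet an even copy of $I$ from the tree for $u'$, and all other pieces from the tree for $u$. They form a parse tree. Its yield agrees with $u$ on the odd copies of $I$, with $u'$ on the even copies, and with both elsewhere. So the yield is $(uu')^f$, contrary to the assumption on the grammar.

Thus all $2^k$ words have different signatures, which gives the inequality. ∎
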